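# Stationary Points of Nonlinear Receding Horizon Control: Stability Without a Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon control (RHC) is usually implemented with local solvers, which return approximate stationary points of a nonconvex planning problem. Westenbroek, Simchowitz, Jordan and Sastry proved that all such points decay exponentially when, among other conditions, the dynamics satisfy a matching condition and are nearly affine in the input. We remove both requirements for globally Lipschitz systems in pure-feedback form, with stable zero dynamics allowed. A diagonal quadratic cost in the original coordinates suffices, provided that its weights are suitably graded. For matched systems we find the sharp form of their smallness condition, and we settle their question of whether the input nonlinearity must be small. Finally, if the Jacobian linearizations are uniformly controllable, a heavy terminal cost makes first-order RHC globally exponentially stable for any horizon, with no matching or smallness condition.

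## 1 Introduction

Optimization-based control promises to stabilize a nonlinear system from a model and a simple cost function. Most guarantees for receding horizon control (RHC) assume that each planning problem is solved to near global optimality. Derivative-based solvers only find inputs at which the gradient is small. It therefore matters which costs make *every* such input stabilizing.

Westenbroek, Simchowitz, Jordan and Sastry [1] gave the first answer. Their main theorem shows that all approximate stationary points decay exponentially, uniformly in the horizon, under five conditions:

1. The costs are strongly convex.
2. The Jacobian linearizations are uniformly stabilizable.
3. The input is cheap relative to the state.
4. The affine term of each linearization lies in the range of the input matrix (the *matching condition*).
5. The nonlinearity in the input is small.

They argue by example that (3) and (4) cannot simply be deleted. They leave open whether (5) is needed, and what happens when the drift grows superlinearly.

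Condition (4) is restrictive. If the input acts along a fixed subspace, it forces all unactuated equations to be linear. For this reason [1] designs the cost in feedback-linearizing coordinates.

Our main result, Theorem 1, obtains the same conclusion without (4) or (5) for *layered* systems. These include all Lipschitz single-input pure-feedback systems with gains bounded away from zero, and all Lipschitz systems $\dot x=f(x)+B_0u$ with a constant control contraction metric. Every equation may be strongly nonlinear. The cost must weight successive layers on separated scales, and the weights depend only on coarse bounds on the dynamics.

We then return to matched systems. Theorem 2 contains the main theorem of [1], apart from its explicit constants. It yields a smallness condition which is sharp for isotropic quadratic costs. Together with Theorem 1 and a counterexample, it answers the question about (5). Single-input layered systems need no such condition. With two inputs a condition is needed, and the threshold for the constant $L_u$ of [1] is exactly $1$. Proposition 2 treats matched drifts of arbitrary growth.

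Lastly, Theorem 3 concerns the closed loop. Besides converting decay into stability, it shows that (3), (4) and (5) can all be dropped when the linearizations are uniformly controllable and the terminal cost is heavy.

**Further Background on RHC.** Stability without terminal constraints is known for long horizons [2], large terminal weights [3], increasing stage weights [4], and cheap control of minimum-phase systems [5]. These results concern global minimizers, as do the turnpike estimates for Lipschitz systems in [6]. Analyses of suboptimal RHC typically assume a feasible initial plan [7] or a bound on the optimality gap [8]. Roulet et al. [9] prove global convergence of iterative LQR in discrete time, assuming surjective one-step linearizations and no input cost. Pfrommer et al. [10] compute approximate stationary points from data and rely on [1] for their stability. We know of no earlier extension of the decay theorem of [1] to unmatched systems.

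Several of our tools are classical. The product of state and costate serves as a Lyapunov function in [11, 12]. Treating a state as a virtual input on a faster time scale comes from backstepping [13] and singular perturbations [14]. Our key estimate adapts Stampacchia's truncation method [15].

## 2 Preliminaries

We study the system $\dot x=F(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ for the $L^2(0,T)$ norm, and $\|\cdot\|_\infty$ for the supremum norm.

**Assumption 1.** *$F$ is $C^1$, $F(0,0)=0$, and the Jacobians $A=\partial_xF$ and $B=\partial_uF$ have norm at most $L$.*

For a bounded measurable input $u$ on $[0,T]$, the planning cost is
$$J_T(u;x_0)=\int_0^T\big(Q(x)+R(u)\big)\,dt+V(x(T)),\qquad x(0)=x_0,$$
where $Q,R,V$ are $C^1$ and vanish at the origin.

### 2.1 Costates and (Approximate) Stationary Points

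The gradient $g=\nabla J_T(u;x_0)$ is given by the usual adjoint equations [1, Section 2.1]:
$$g=\nabla R(u)+B^\top p,\qquad -\dot p=A^\top p+\nabla Q(x),\qquad p(T)=\nabla V(x(T)).\tag{1}$$

**Definition 1.** *An input is an $\epsilon$-first-order stationary point ($\epsilon$-FOS) if $\|g\|\le\epsilon$.*

By (1), the restriction of an $\epsilon$-FOS to $[s,T]$ is an $\epsilon$-FOS of $J_{T-s}(\cdot\,;x(s))$. We call it a *tail*. The matching condition of [1] reads
$$d(x,u):=F(x,u)-Ax-Bu\in\operatorname{range}B\quad\text{for all }(x,u).\tag{2}$$

### 2.2 From Cost Bounds to Exponential Decay

The following property is the conclusion of [1, Theorem 1], with a bound on the remaining energy included.

**Definition 2.** *Stationary points **decay** if there are $C,c>0$ such that, for all $T$, $x_0$ and $\epsilon$, every $\epsilon$-FOS satisfies*
$$|x(s)|^2+\int_s^T(|x|^2+|u|^2)\,dt\le C\big(e^{-cs}|x_0|^2+\epsilon^2\big),\qquad 0\le s\le T.\tag{3}$$

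Assumption 1 gives $|\dot x|\le L(|x|+|u|)$, and hence $\big|\frac{d}{dt}|x|^2\big|\le3L(|x|^2+|u|^2)$. For $t,t'$ in an interval $I$, integrating and then averaging over $t'$ gives
$$|x(t)|^2\le|x(t')|^2+3L\int_I(|x|^2+|u|^2),\qquad |x(t)|^2\le\Big(\frac1{|I|}+3L\Big)\int_I(|x|^2+|u|^2).\tag{4}$$
The next lemma is the last step of the argument in [1].

**Lemma 1.** *Let $P\succeq I$, let $|\dot x|\le L(|x|+|u|)$, and put $W(s)=\int_s^T(x^\top Px+|u|^2)\,dt$. Suppose that $W(s)\le\Gamma(x(s)^\top Px(s)+\epsilon^2)$ for all $s$. Then*
$$|x(s)|^2+W(s)\le C(\Gamma,L)\big(e^{-s/\Gamma}x_0^\top Px_0+\epsilon^2\big).$$

*Proof.* We have $\dot W\le-W/\Gamma+\epsilon^2$, so $W(s)\le e^{-s/\Gamma}W(0)+\Gamma\epsilon^2$. For $s\le1$, apply the first bound in (4) with $t'=0$. For $s>1$, apply the second on $[s-1,s]$. ∎

## 3 Exponentially Decaying Stationary Points Without Matching

We first state and prove the main result and describe the systems it covers. We then sharpen the theory for matched systems and give two counterexamples.

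### 3.1 Sufficient Conditions for Layered Systems

Split the state as $x=(\eta,w_0,w_1,\dots,w_N)$, where $N\ge0$ and $w_1,\dots,w_N\in\mathbb R^m$. Set $w_{N+1}=u$. The blocks $\eta$ and $w_0$ have arbitrary dimensions, and $\eta$ may be absent.

**Assumption 2 (layered dynamics).** *The system has the form*
$$\begin{aligned}\dot\eta&=\psi(\eta,w_0),\\ \dot w_0&=\hat Aw_0+\hat Bf_0(\eta,w_0,w_1),\\ \dot w_i&=f_i(\eta,w_0,\dots,w_{i+1}),\qquad1\le i\le N,\end{aligned}$$
*where $\psi$ and the $f_i$ are $C^1$, vanish at the origin, and have Jacobians of norm at most $L$. Moreover, for some $a>0$:*

1. *The pair $(\hat A,\hat B)$ is stabilizable.*
2. *Each gain $G_i=\partial f_i/\partial w_{i+1}$ is diagonal, with diagonal entries in $[a,L]$.*
3. *Along every solution of $\dot\eta=\psi(\eta,w_0(t))$ with $w_0(\cdot)$ continuous, the transition matrix of $\partial_\eta\psi$ satisfies $|\Phi(t,s)|\le Le^{-a(t-s)}$ for $t\ge s$.*

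Diagonality is automatic when $m=1$. Neither $L$ nor $L/a$ needs to be small.

For comparison, let $N\ge1$. Then (2) says that each $\phi\in\{\psi,\hat Bf_0,f_1,\dots,f_{N-1}\}$ satisfies $\phi(z)=D\phi(z)z$. This makes $\phi(sz)/s$ constant in $s>0$, so $\phi(z)=D\phi(0)z$. Matching therefore permits a nonlinearity only in the last equation.

**Assumption 3 (layered costs).** *The running costs are*
$$Q(x)=Q^\circ(x)+\sum_{i=0}^Nq_iQ_i(w_i),\qquad R(u)=Q_{N+1}(u),$$
*where all terms are $C^1$ and, for some $0<\alpha\le\beta$:*

1. *$|\nabla Q^\circ(x)|\le\beta|x|$ and $|\nabla V(x)|\le\beta|x|$.*
2. *$\nabla Q_0(w)\cdot w\ge\alpha|w|^2$ and $|\nabla Q_0(w)|\le\beta|w|$.*
3. *For $1\le i\le N+1$, $\nabla Q_i(w)=H_i(w)w$, where $H_i$ is diagonal with diagonal entries in $[\alpha,\beta]$.*

The basic example is $Q_i(w)=|w|^2$. No convexity is required.

Our last condition extends the requirement that the input be cheap. Put $q_{N+1}=1$, $\omega_i=\sqrt{q_i/q_{i+1}}$ and $\omega_{-1}=1$. One should think of $\omega_i$ as the speed which the cost assigns to layer $i$.

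**Assumption 4 (graded weights).** *The weights are positive, and $\omega_i\ge\theta\,\omega_{i-1}$ for $0\le i\le N$, where $\theta\ge1$.*

For instance, $q_i=\theta^{(N+1)(N+2)-i(i+1)}$ gives $\omega_i=\theta^{i+1}$.

**Theorem 1.** *There are $\theta_0,C,c>0$, depending only on $a,L,\alpha,\beta,\hat A,\hat B$ and the dimensions, with the following property. If Assumptions 1–4 hold with $\theta\ge\theta_0$, then for every $T$ and $x_0$, every $\epsilon$-FOS of $J_T(\cdot\,;x_0)$ satisfies*
$$|x(s)|^2+\int_s^T(|x|^2+|u|^2)\,dt\le C\big(q_0e^{-cs}|x_0|^2+\epsilon^2\big),\qquad0\le s\le T.$$

In particular, one cost works for all systems which share $(\hat A,\hat B)$ and the bounds in Assumptions 1 and 2.

### 3.2 Proof of Theorem 1

Here $\lesssim$ hides constants depending only on the data listed in the theorem. They do not depend on $T$, $\theta$ or the weights. Note that $q_0\ge\dots\ge q_{N+1}=1$ and $\omega_i\ge\theta$ for $i\ge0$.

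Fix an $\epsilon$-FOS with costate $p=(p_\eta,p_0,\dots,p_N)$, and rescale:
$$\zeta=\sqrt{q_0}\,\eta,\qquad y_i=\sqrt{q_i}\,w_i,\qquad\lambda_i=\frac{p_i}{\sqrt{q_{i+1}}},\qquad\mu_0=\hat B^\top\lambda_0,\qquad\mu_i=\lambda_i\ \ (i\ge1).$$
Define
$$Y^2=\|\zeta\|^2+\sum_{i=0}^{N+1}\|y_i\|^2+\sum_{i=0}^N\|\mu_i\|^2,\qquad Y_0=\epsilon+|\zeta(0)|+\sum_{i=0}^N|y_i(0)|,$$
$$M=Y+Y_0,\qquad\mathcal E=\theta^{-1/2}M^2+Y_0M.$$
Our goal is $Y^2\lesssim\mathcal E$. The first lemma isolates the leading terms of the state and costate equations.

**Lemma 2.** *There are diagonal matrices $\bar G_i(t)$ with diagonal entries in $[a,L]$, and remainders with $\|r_i\|+\|\rho_i\|\lesssim M$, such that*
$$\dot y_0=\hat Ay_0+\hat B(\omega_0\bar G_0y_1+r_0),\qquad-\dot\lambda_0=\hat A^\top\lambda_0+\omega_0\sqrt{q_0}\,\nabla Q_0(w_0)+\rho_0,\tag{5}$$
$$\dot y_i=\omega_i\bar G_iy_{i+1}+r_i,\qquad-\dot\lambda_i=\omega_i(H_iy_i+G_{i-1}\mu_{i-1})+\rho_i\qquad(1\le i\le N).\tag{6}$$
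*Moreover $\|\zeta\|\lesssim Y_0+\|y_0\|$, and for $0\le i\le N$,*
$$|\lambda_i(T)|\lesssim M,\qquad\|\lambda_i\|_\infty+\|\dot\mu_i\|\lesssim\omega_iM,\qquad\|y_i\|_\infty+\|\mu_i\|_\infty\lesssim\sqrt{\omega_i}\,M.\tag{7}$$

A singular perturbation argument applied to (6) would suggest $y_i\approx-H_i^{-1}G_{i-1}\mu_{i-1}$. This is not justified, because $H_i$ and $G_{i-1}$ depend on the fast variable $w_i$. We show instead that $y_i$ stays close to the *set* of all values which the right-hand side could take.

Put $c_-=a/\beta$ and $c_+=L/\alpha$. For $\nu\in\mathbb R$, define the interval
$$I(\nu)=\{-k\nu:c_-\le k\le c_+\}.$$
For $1\le i\le N+1$, define the *excess* $e_i$ coordinate by coordinate as
$$e_i=y_i-\operatorname{proj}_{I(\mu_{i-1})}y_i.$$

**Lemma 3.** *For $1\le i\le N+1$, we have $\|e_i\|^2\lesssim\mathcal E$.*

Both lemmas are proved in the appendix.

Since $\bar G_i$ is diagonal, the definition of the excess gives
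$$\mu_i\cdot\bar G_iy_{i+1}\le-ac_-|\mu_i|^2+L|\mu_i||e_{i+1}|.$$
Now differentiate $\lambda_i\cdot y_i$ using (5) and (6). The terms containing $\hat A$ cancel. With $\mu_{-1}=0$, we obtain for $0\le i\le N$
$$\frac1{\omega_i}\frac d{dt}(\lambda_i\cdot y_i)\le-\alpha|y_i|^2-ac_-|\mu_i|^2+L|\mu_{i-1}||y_i|+L|\mu_i||e_{i+1}|+\frac{|\rho_i||y_i|+|r_i||\mu_i|}{\omega_i}.$$
Integrate over $[0,T]$. The last term contributes $\lesssim M^2/\omega_i\le\mathcal E$. By (7), the boundary terms contribute
$$\omega_i^{-1}\big(|\lambda_i(0)||y_i(0)|+|\lambda_i(T)||y_i(T)|\big)\lesssim MY_0+\omega_i^{-1/2}M^2\le\mathcal E.$$
Young's inequality and Lemma 3 then give
$$\|y_i\|^2+\|\mu_i\|^2\lesssim\|\mu_{i-1}\|^2+\mathcal E.$$
By induction, $\|y_i\|^2+\|\mu_i\|^2\lesssim\mathcal E$ for $0\le i\le N$. We also have $\|y_{N+1}\|\le c_+\|\mu_N\|+\|e_{N+1}\|$ and $\|\zeta\|\lesssim Y_0+\|y_0\|$. Hence
$$Y^2\lesssim\theta^{-1/2}(Y+Y_0)^2+Y_0(Y+Y_0).$$
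Since $Y$ is finite, this gives $Y\lesssim Y_0$ once $\theta$ exceeds a constant $\theta_0$.

The same bound holds for every tail. This is the hypothesis of Lemma 1 with $x^\top Px=q_0|\eta|^2+\sum_{i=0}^Nq_i|w_i|^2$. As $I\preceq P\preceq q_0I$, the theorem follows. ∎

### 3.3 Connection to Pure-Feedback Form and Contraction Metrics

Consider a single-input system $\dot x_i=\phi_i(x_1,\dots,x_{i+1})$, $1\le i\le n$, with $x_{n+1}=u$. Suppose that Assumption 1 holds and $\partial\phi_i/\partial x_{i+1}\ge a$. The system is layered with $\hat A=0$ and $\hat B=1$. For large $\theta$, stationary points therefore decay under the running cost
$$\sum_{i=1}^n\theta^{\,n(n+1)-i(i-1)}x_i^2+u^2.$$
This covers the non-affine example $\dot x=f(x)+bu+k\cos x\sin u$ of [1] for all $0<k<b$. The treatment there requires $2k/(b-k)<1/8$.

The flexible joint used in [1] to argue for the matching condition is
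$$\dot x_1=x_2,\quad\dot x_2=-K_1\sin x_1+K_2x_3,\quad\dot x_3=x_4,\quad\dot x_4=-K_1\sin x_1-(K_2+K_3)x_3-u.$$
It violates (2). After reversing the sign of $u$, it is layered with $w_0=(x_1,x_2)$ and $N=2$. Stationary points thus decay for the cost $\theta^{12}(x_1^2+x_2^2)+\theta^{10}x_3^2+\theta^6x_4^2+u^2$ with $\theta$ large, in the physical coordinates.

The system need not be feedback linearizable. The hypothesis below says that $P$ is a constant control contraction metric in the sense of Manchester and Slotine [16].

**Proposition 1.** *Let $F=f(x)+B_0u$ satisfy Assumption 1, with $B_0$ of full column rank. Suppose that $P\succ0$ satisfies $v^\top PDf(x)v\le-|v|^2$ for all $x$ and all $v\in\ker B_0^\top P$. Let $R=|u|^2$, and let $Q^\circ,V$ be as in Assumption 3. Then stationary points decay for $Q=Q^\circ+q|B_0^\top Px|^2$ and all large $q$.*

*Proof.* Let the columns of $U$ be a basis of $\ker B_0^\top P$ with $U^\top PU=I$. Write $x=U\eta+B_0w_0$. Then
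$$\dot\eta=U^\top Pf(x),\qquad\dot w_0=(B_0^\top PB_0)^{-1}B_0^\top Pf(x)+u.$$
We have $\xi^\top(\partial_\eta\psi)\xi\le-|U\xi|^2$, so the zero dynamics contract. Also, $|B_0^\top Px|^2$ is a positive definite form in $w_0$. Theorem 1 applies with $N=0$, $\hat A=0$ and $\hat B=I$. ∎

### 3.4 Sharp Conditions for Matched Systems

For matched systems no normal form is needed. We keep the stabilizability hypothesis of [1].

**Assumption 5.** *There is $\gamma>0$ such that, along every trajectory of every length $T$ and for every $\xi$, some solution of $\dot{\hat x}=A\hat x+B\hat u$ with $\hat x(0)=\xi$ satisfies $\|\hat x\|^2+\|\hat u\|^2+|\hat x(T)|^2\le\gamma|\xi|^2$.*

Convexity and both smallness conditions can be replaced by a single one-sided inequality.

**Theorem 2.** *Let Assumptions 1 and 5 hold. Suppose that $|\nabla Q(x)|,|\nabla V(x)|\le\beta|x|$, $|\nabla R(u)|\le\beta|u|$ and $\nabla V(x)\cdot x\ge0$. Suppose also that there are $\alpha,K>0$ such that every $(x,u)$ admits a $v$ with*
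$$F(x,u)=Ax+Bv,\qquad|v|\le K(|x|+|u|),\qquad\nabla Q(x)\cdot x+\nabla R(u)\cdot v\ge\alpha(|x|^2+|u|^2).\tag{8}$$
*Then stationary points decay.*

*Proof.* Put $Z^2=\|x\|^2+\|u\|^2$. By (1) and (8),
$$\tfrac d{dt}(p\cdot x)=-\nabla Q\cdot x+(g-\nabla R)\cdot v\le-\alpha(|x|^2+|u|^2)+K|g|(|x|+|u|).$$
Since $p(T)\cdot x(T)\ge0$, we get $\alpha Z^2\le p(0)\cdot x_0+2K\epsilon Z$. Take $(\hat x,\hat u)$ from Assumption 5 with $\xi=x_0$. Then
$$p(0)\cdot x_0=p(T)\cdot\hat x(T)+\int_0^T\big(\nabla Q\cdot\hat x+(\nabla R-g)\cdot\hat u\big)\,dt\le C|x_0|\,(|x_0|+Z+\epsilon),$$
where (4) was used to bound $|x(T)|$. Thus $Z^2\le C'(|x_0|^2+\epsilon^2)$. Apply this to all tails and use Lemma 1. ∎

**Corollary 1.** *Let Assumptions 1 and 5 and the matching condition (2) hold, with $|B^\dagger d|\le L_x|x|+L_u|u|$. Let $Q,R,V$ be convex and $C^2$, with bounded Hessians and minima at the origin. Suppose that $\nabla^2Q\succeq\alpha_QI\succ0$ and $0\prec\alpha_RI\preceq\nabla^2R\preceq\beta_RI$. Then stationary points decay whenever*
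$$\beta_RL_x^2<4\alpha_Q\Big(1-L_u\sqrt{\beta_R/\alpha_R}\Big).\tag{9}$$

*Proof.* Take $v=u+B^\dagger d$ and $\sigma=(\nabla R(u)\cdot u)^{1/2}$. The Hessian bounds give $\alpha_R|u|^2\le\sigma^2$ and $|\nabla R(u)|^2\le\beta_R\sigma^2$. Therefore
$$\nabla Q\cdot x+\nabla R\cdot v\ge\alpha_Q|x|^2-\sqrt{\beta_R}\,L_x|x|\sigma+\Big(1-L_u\sqrt{\beta_R/\alpha_R}\Big)\sigma^2.$$
Under (9) this quadratic form is positive definite, so (8) holds. ∎

The hypotheses $L_u^2\le\alpha_R/(8\beta_R)$ and $L_x^2\le\alpha_Q/(8\beta_R)$ of [1, Theorem 1] imply (9).

When the input matrix is constant, a steep state cost also removes the growth restriction on the drift. The next result, proved in the appendix, uses neither Assumption 1 nor Assumption 5.

**Proposition 2.** *Let $F=\hat Ax+\hat B(f(x)+u)$, where $(\hat A,\hat B)$ is stabilizable, $f$ is $C^1$ and $f(0)=0$. Put $\Lambda(s)=\max_{|x|\le s}|Df(x)|$. Let $R=\frac12|u|^2$, and let $Q,V\ge0$ be convex and $C^2$, with*
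$$Q(x)\ge\big(\alpha+27\Lambda(|x|)^2\big)|x|^2\quad\text{for some }\alpha>0.$$
*For each $b>0$ there are $C,c>0$, independent of $T$, such that (3) holds for every $\epsilon$-FOS with $|x_0|,\epsilon\le b$ whose trajectory exists on $[0,T]$.*

### 3.5 Counterexamples

Both examples satisfy every hypothesis of Corollary 1 except (9).

#### 3.5.1 Sharpness of the Smallness Condition

Take $Q=\frac12x^2$ and $R=\frac12u^2$, so that (9) reads $L_x^2<4(1-L_u)$. Given any $L_x,L_u\ge0$ with $L_x^2>4(1-L_u)$, we construct a scalar system for which decay fails.

The reversed inequality lets us choose $k>0$ with $k+1/k<L_x+L_uk$. Let $\varphi,\chi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=0$, $\varphi'(0)=\chi(0)=1$ and $|\varphi'|,|\chi|\le1$. For small $\tau>0$, set
$$F(x,u)=u+kx-\Big(k+\frac1k\Big)\tau^2\varphi\Big(\frac{x-1}{\tau^2}\Big)\chi\Big(\frac{u+k}\tau\Big),\qquad V(x)=\frac k2x^2.$$
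Then $A$ is bounded and $B=1+O(\tau)$. The feedback $\hat u=-(1+A)\hat x/B$ verifies Assumption 5.

The drift $d$ vanishes outside the rectangle $|x-1|\le\tau^2$, $|u+k|\le\tau$. Inside it, for small $\tau$,
$$|d/B|\le k+1/k+O(\tau)\le L_x|x|+L_u|u|.$$
At $(1,-k)$ we have $F=0$, $A=-1/k$ and $B=1$. So $x\equiv1$, $u\equiv-k$, $p\equiv k$ solves (1) with $g=0$ for every $T$, and (3) fails.

In particular, the two factors $1/8$ in [1] cannot both be raised above $12-8\sqrt2\approx0.69$, although a footnote there suggests that any value below $1$ would do.

#### 3.5.2 Nonlinearity in the Input

For $R=\frac12|u|^2$, Corollary 1 shows that any $L_u<1$ is harmless if the state weight is large. We now show that any $L_u>1$ can cause failure for *every* state weight, even with $L_x=0$.

Fix $H>0$ and a large $k$. Let $h$ be smooth and supported in $[\frac12,\frac32]$, with $0\le h\le H$. Require $h(s)=H-\frac k2(s-1)^2$ wherever this expression is at least $\frac34H$. Consider
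$$\dot x=u_1-h(u_2),\qquad Q=\tfrac q2x^2,\qquad R=\tfrac12|u|^2,\qquad V=0.$$
Here $A=0$ and $B=(1,-h'(u_2))$, so (2) and Assumption 5 hold. Since $h(s)\le2H|s|$, the Cauchy–Schwarz inequality gives
$$|B^\dagger d|=\frac{|u_2h'-h|}{\sqrt{1+h'^2}}\le\sqrt{u_2^2+h^2}\le\sqrt{1+4H^2}\,|u|.$$
Thus $L_u$ can be taken arbitrarily close to $1$.

First let $q=1$. The equations for an exact stationary point are
$$x=-\dot p,\qquad u_1=-p,\qquad u_2=p\,h'(u_2),\qquad\ddot p=p+h(u_2),\qquad p(T)=0.$$
The third equation always has the root $u_2=0$. For $p\in[-2H,-H/4]$ and large $k$, it also has the root $s(p)=kp/(1+kp)$, and $h(s(p))\ge\frac34H$. The function $p+h(s(p))$ is negative at $-2H$ and is at least $H/4$ on $[-H/2,-H/4]$. Let $p^*$ be its largest zero in $[-2H,-H/2]$.

Start from $p(0)\in(p^*,-H/2]$ and $\dot p(0)=0$, using $u_2=s(p)$. Then $p$ increases and reaches $-H/4$ with $\dot p^2\ge H^2/8>p^2$. At that time switch to $u_2=0$. From then on $\dot p^2-p^2$ is a positive constant, so $p$ reaches zero at a finite time $T$.

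This is an exact stationary point with $x_0=0$ and $x\not\equiv0$, which contradicts (3). Letting $p(0)\downarrow p^*$ makes $T$ arbitrarily large. For general $q>0$, use $q^{-1/2}x(\sqrt q\,t)$, $u(\sqrt q\,t)$ and $p(\sqrt q\,t)$.

The example has the form in Assumption 2 with $\hat B=(1,0)$ and $f_0=(u_1-h(u_2),u_2)$, except that $G_0$ is unit triangular. Diagonality therefore cannot be dropped from Theorem 1.

## 4 Closed-Loop Guarantees for First-Order RHC

### 4.1 The First-Order Scheme

We use the scheme FO-RHC of [1] without modification. Fix a replanning interval $\delta\in(0,T]$. At time $k\delta$, the planner receives the closed-loop state $\mathbf x(k\delta)$ and a warm start $\bar u_k$. It returns a plan $u_k$ with cost $J_k$, which is applied for time $\delta$. The next warm start is $u_k$ shifted by $\delta$ and extended by zero. The user chooses $\bar u_0$.

**Assumption 6.** *Each plan is an $\epsilon_0\sqrt{J_k}$-FOS and satisfies $J_k\le J_T(\bar u_k;\mathbf x(k\delta))$.*

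In this section $\alpha,\beta>0$ may differ from the constants of Section 3.

**Assumption 7.** *We have $Q(x)\ge\alpha|x|^2$, $R(u)\ge\alpha|u|^2$ and $V\ge0$. Also, $|\nabla Q(x)|,|\nabla V(x)|\le\beta|x|$ and $|\nabla R(u)|\le\beta|u|$.*

### 4.2 Exponential Stability With and Without Decaying Plans

The second part of our result replaces stabilizability by uniform controllability over one replanning interval.

**Assumption 8.** *There is $\sigma>0$ such that, along every trajectory on $[0,\delta]$, each solution of $\dot\pi=-A^\top\pi$ satisfies $\int_0^\delta|B^\top\pi|^2dt\ge\sigma|\pi(0)|^2$.*

**Theorem 3.** *Fix $\delta>0$, and let Assumptions 1, 6 and 7 hold.*

*(a) Suppose that stationary points decay, as under Theorem 1 or 2. There are $T_0,\bar\epsilon,C,c>0$ such that, for $T\ge T_0$, $\epsilon_0\le\bar\epsilon$ and all $x_0,\bar u_0$,*
$$|\mathbf x(t)|^2\le Ce^{-ct}|x_0|^2,\qquad t\ge0.$$

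*(b) Suppose instead that Assumption 8 holds, $|\nabla R(u)|\ge\alpha|u|$ and $|\nabla V(x)|\ge\alpha|x|$. Fix any $T\ge\delta$ and use the terminal cost $\kappa V$. There are $\kappa_0,\bar\epsilon,C,c>0$ such that, for $\kappa\ge\kappa_0$, $\epsilon_0\le\bar\epsilon$ and all $x_0,\bar u_0$,*
$$|\mathbf x(t)|^2\le Ce^{-ct}J_T(\bar u_0;x_0),\qquad t\ge0.$$
*In particular, $\bar u_0=0$ gives $|\mathbf x(t)|^2\le C'\kappa e^{-ct}|x_0|^2$.*

Part (b) places no restriction on the relative size of $Q$ and $R$. It needs no feasible initial plan, and $V$ need not be a control Lyapunov function. The reason is that a stationary plan is determined in size by its first segment, uniformly in $\kappa$. A fixed fraction of its cost is therefore spent before the next replanning time, while extending the plan costs only a fraction $O(1/\kappa)$.

**Proposition 3.** *Under Assumption 2, if $\eta$ is absent and $(\hat A,\hat B)$ is controllable, then Assumption 8 holds for every $\delta>0$.*

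Both proofs are in the appendix. Part (b) thus applies to the pendulum and the flexible joint of [1] with arbitrary positive definite quadratic costs. It also applies to the system of Section 3.5.2 with $V=x^2$, since there $A=0$ and $|B^\top\pi|\ge|\pi|$.

## 5 Future Directions

Three questions remain open. First, a term $G(x)u$ with non-constant $G$ violates Assumption 1 and is not covered by Proposition 2, so general Lagrangian systems lie outside our results. Second, we have not optimized $\theta_0$ or $\kappa_0$, and we do not know whether milder grading than Assumption 4 suffices. Third, it would be useful to know when Theorem 3(b) extends to linearizations which are only stabilizable.

## Appendix

**Proof of Lemma 2.** *State equations.* Write
$$f_i(\dots,w_{i+1})=f_i(\dots,0)+\bar G_iw_{i+1},\qquad\bar G_i=\int_0^1G_i(\dots,sw_{i+1})\,ds,$$
and put $r_i=\sqrt{q_i}\,f_i(\eta,w_0,\dots,w_i,0)$. This gives the state equations in (5) and (6). Since $q_i\le q_j$ for $j\le i$, we have $|r_i|\le L(|\zeta|+\sum_{j\le i}|y_j|)$. Thus $\|r_i\|\lesssim M$.

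*Terminal values.* All weights are at least one, so $\|x\|+\|u\|+|x_0|\lesssim M$. By (4), $|x(T)|\lesssim M$. Hence $|p(T)|\lesssim M$ and $|\lambda_i(T)|\lesssim M$.

*Zero dynamics.* For $\sigma\in[0,1]$, solve the $\eta$-equation with initial value $\sigma\eta(0)$ and input $\sigma w_0$. The solution vanishes when $\sigma=0$. Differentiating in $\sigma$ and integrating over $[0,1]$ gives
$$|\eta(t)|\le Le^{-at}|\eta(0)|+L^2\int_0^te^{-a(t-s)}|w_0(s)|\,ds.$$
Young's convolution inequality yields $\|\zeta\|\lesssim Y_0+\|y_0\|$.

Next, $\lambda_\eta=p_\eta/\sqrt{q_1}$ satisfies
$$-\dot\lambda_\eta=(\partial_\eta\psi)^\top\lambda_\eta+\sum_{j=0}^N\sqrt{\frac{q_{j+1}}{q_1}}\,(\partial_\eta f_j)^\top\mu_j+\frac{\nabla_\eta Q^\circ}{\sqrt{q_1}}.$$
Its terminal value and the $L^2$ norm of its forcing are $\lesssim M$. The bound on $\Phi$ therefore gives $\|\lambda_\eta\|\lesssim M$.

*Costate equations.* Divide the $w_i$-component of the costate equation by $\sqrt{q_{i+1}}$. This gives the costate equations in (5) and (6), with
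$$\rho_i=\sum_{j=i}^N\sqrt{\frac{q_{j+1}}{q_{i+1}}}\,(\partial_{w_i}f_j)^\top\mu_j+\frac{\nabla_{w_i}Q^\circ}{\sqrt{q_{i+1}}}+\mathbf 1_{\{i=0\}}(\partial_{w_0}\psi)^\top\lambda_\eta.$$
Each ratio of weights is at most one, so $\|\rho_i\|\lesssim M$.

*Remaining bounds.* Choose $K$ such that $\hat A+\hat BK$ is Hurwitz. Then
$$-\dot\lambda_0=(\hat A+\hat BK)^\top\lambda_0-K^\top\mu_0+\omega_0\sqrt{q_0}\,\nabla Q_0(w_0)+\rho_0.$$
The forcing has $L^2$ norm $\lesssim\omega_0M$. Hence $\|\lambda_0\|+\|\lambda_0\|_\infty\lesssim\omega_0M$, and then $\|\dot\lambda_0\|\lesssim\omega_0M$.

Together with (5) and (6), this shows $\|\dot y_i\|+\|\dot\mu_i\|\lesssim\omega_iM$ for $0\le i\le N$. Finally,
$$\|y_i\|_\infty^2\le|y_i(0)|^2+2\|y_i\|\|\dot y_i\|\lesssim\omega_iM^2,\qquad\|\mu_i\|_\infty^2\le|\mu_i(T)|^2+2\|\mu_i\|\|\dot\mu_i\|\lesssim\omega_iM^2.$$
Since $\lambda_i=\mu_i$ for $i\ge1$, this proves (7). ∎

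**Proof of Lemma 3.** We use downward induction on $i$. By (1), $g=H_{N+1}y_{N+1}+G_N\mu_N$. Each coordinate of $-H_{N+1}^{-1}G_N\mu_N$ lies in the corresponding interval $I(\mu_N)$. Thus $|e_{N+1}|\le|g|/\alpha$, and $\|e_{N+1}\|^2\lesssim\epsilon^2\le\mathcal E$.

Now let $1\le i\le N$, and fix one of the $m$ coordinates. Write $y,\mu,\nu,e,e_+,r,\rho$ for that coordinate of $y_i,\mu_i,\mu_{i-1},e_i,e_{i+1},r_i,\rho_i$. Put $\omega=\omega_i$.

The endpoints $b_-\le b_+$ of $I(\nu)$ are $c_+$-Lipschitz functions of $\nu$, and
$$e=(y-b_+)^+-(b_--y)^+.$$
Hence $e$ is absolutely continuous. Almost everywhere on $\{e=0\}$ we have $\dot e=0$. Almost everywhere on $\{e\ne0\}$ we have $|\dot e-\dot y|\le c_+|\dot\nu|$.

By (6), $-\dot\mu=\omega H(y+k\nu)+\rho$ for some $H\ge\alpha$ and $k\in[c_-,c_+]$. Since $-k\nu\in I(\nu)$, we have $(y+k\nu)e\ge e^2$. Therefore
$$\dot\mu\,e\le-\omega\alpha e^2+|\rho||e|.$$
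The state equation in (6) and the definition of $e_+$ give
$$\mu\dot y\le-\omega ac_-\mu^2+|\mu|\big(\omega L|e_+|+|r|\big).$$
On $\{e\neq0\}$, add these bounds, include the error $c_+|\mu||\dot\nu|$, and apply Young's inequality. This gives
$$\frac d{dt}(\mu e)\le-\frac{\omega\alpha}2e^2+C\omega e_+^2+\frac C\omega\big(\rho^2+r^2+\dot\nu^2\big).$$
The inequality also holds almost everywhere on $\{e=0\}$, where its left side vanishes. Integrating,
$$\|e\|^2\lesssim\|e_+\|^2+\frac{\|\rho\|^2+\|r\|^2+\|\dot\nu\|^2}{\omega^2}+\frac{|\mu(0)e(0)|+|\mu(T)e(T)|}\omega.$$
By Lemma 2, the middle term is $\lesssim(\omega_{i-1}/\omega_i)^2M^2\le\theta^{-2}M^2$. For the last term, use $|e|\le|y|+c_+|\nu|$ and (7):
$$\frac{|\mu(0)e(0)|}\omega\lesssim\frac{M\,(Y_0+\sqrt{\omega_{i-1}}\,M)}{\sqrt{\omega_i}}\le\mathcal E,\qquad\frac{|\mu(T)e(T)|}\omega\lesssim\frac{M^2}{\sqrt{\omega_i}}\le\mathcal E.$$
Summing over the coordinates gives $\|e_i\|^2\lesssim\|e_{i+1}\|^2+\mathcal E$. ∎

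**Proof of Proposition 2.** Choose $K$ with $\hat A+\hat BK$ Hurwitz, and let $\bar x(t)=e^{(\hat A+\hat BK)t}x_0$. Put
$$\Delta=f(x)-Df(x)(x-\bar x)-K\bar x.$$
Then $x-\bar x$ solves the linearized equation with zero initial value and input $u+\Delta$. Considering whether $|x|\le|\bar x|$ or not shows that
$$|\Delta|\le3\Lambda(|x|)|x|+\big(\Lambda(|\bar x|)+|K|\big)|\bar x|.$$
Hence $\frac34\|\Delta\|^2\le\frac12\int_0^TQ(x)\,dt+C_b|x_0|^2$, where $C_b$ denotes constants independent of $T$.

By (1) and convexity,
$$\begin{aligned}\langle g,u+\Delta\rangle&=\int_0^T\big(\nabla Q(x)\cdot(x-\bar x)+u\cdot(u+\Delta)\big)\,dt+\nabla V(x(T))\cdot(x-\bar x)(T)\\&\ge J_T(u;x_0)-\tfrac12\|\Delta\|^2-\int_0^TQ(\bar x)\,dt-V(\bar x(T)).\end{aligned}$$
The left side is at most $\frac14\|u\|^2+\frac14\|\Delta\|^2+2\epsilon^2$. The terms $\int_0^TQ(\bar x)\,dt$ and $V(\bar x(T))$ are at most $C_b|x_0|^2$, because $Q$ and $V$ are $O(|x|^2)$ on bounded sets. Combining these bounds gives
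$$J_T(u;x_0)\le C_b|x_0|^2+4\epsilon^2.\tag{10}$$

The lower bound on $Q$ also gives $\frac d{dt}|x|^2\le C(Q+R)$. By (10), the trajectory stays in a ball of some radius $b'\ge b$ which does not depend on $T$. So (10) holds for every tail, with $C_{b'}$ in place of $C_b$. On that ball $|\dot x|\le C_{b'}(|x|+|u|)$, and Lemma 1 applies. ∎

**Proof of Theorem 3.** Put $\kappa=1$ in part (a), and assume $\kappa\ge1$ in part (b). Consider the $k$-th plan $(x,u)$, with cost $J=J_k$ and tolerance $\epsilon^2=\epsilon_0^2J$. Let $S=\int_0^\delta(Q+R)\,dt\le J$. By (4),
$$\sup_{[0,\delta]}|x|^2\lesssim S.\tag{11}$$
Under zero input, the state grows by a factor of at most $e^{L\delta}$ in time $\delta$. Comparison with the warm start therefore gives
$$J_{k+1}\le J-S+X,\qquad X=\tfrac\beta2(\delta+\kappa)e^{2L\delta}|x(T)|^2.$$
In each case we will find a constant $C_1\ge1$ such that
$$J\le C_1S,\qquad X\le J/(2C_1).\tag{12}$$
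Then $J_{k+1}\le(1-\frac1{2C_1})J_k$, and (11) yields $|\mathbf x(t)|^2\le Ce^{-ct}J_0$.

*(a)* Here the hidden constants do not depend on $T$. By (3), $J\lesssim|x(0)|^2+\epsilon_0^2J$. For small $\epsilon_0$, it follows that $J\lesssim|x(0)|^2\lesssim S$. By (3) and (11), $X\lesssim(e^{-cT}+\epsilon_0^2)J$. Thus (12) holds for large $T$ and small $\epsilon_0$. The first estimate also gives $J_0\lesssim|x_0|^2$.

*(b)* Here the hidden constants may depend on $T$, but not on $\kappa$. Let $\pi$ solve $\dot\pi=-A^\top\pi$ with $\pi(0)=p(0)$. By (1) and Grönwall's inequality, $\sup_{[0,\delta]}|p-\pi|^2\lesssim S$. Since $B^\top p=g-\nabla R(u)$, Assumption 8 gives
$$\sigma|p(0)|^2\le\int_0^\delta|B^\top\pi|^2\,dt\lesssim S+\epsilon^2.$$
Next, $\alpha|u|\le|\nabla R(u)|\le L|p|+|g|$. Hence $|\dot x|+|\dot p|\lesssim|x|+|p|+|g|$ on $[0,T]$. Applying Grönwall's inequality forward in time, and using (11),
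$$\|x\|_\infty^2+\|p\|_\infty^2+\|u\|^2\lesssim S+\epsilon^2.$$
The terminal condition gives $\alpha\kappa|x(T)|\le|p(T)|$, so $\kappa|x(T)|^2\lesssim(S+\epsilon^2)/\kappa$. Consequently
$$J\lesssim S+\epsilon_0^2J,\qquad X\lesssim(S+\epsilon_0^2J)/\kappa.$$
Choosing $\epsilon_0$ small and then $\kappa$ large proves (12). Finally, $J_0\le J_T(\bar u_0;x_0)$, and $J_T(0;x_0)\lesssim\kappa|x_0|^2$. ∎

**Proof of Proposition 3.** Suppose not. Then there are trajectories and adjoint solutions $\pi^k$ with $|\pi^k(0)|=1$ and $B^\top\pi^k\to0$ in $L^2(0,\delta)$. Pass to a subsequence along which $\pi^k\to\pi$ uniformly and the Jacobians of the $f_i$ converge weak-$*$ in $L^\infty$. The limiting gains are diagonal and satisfy $G_i\succeq aI$. The limit $\pi$ solves the limiting adjoint equation.

Put $\nu_0=\hat B^\top\pi_0$ and $\nu_i=\pi_i$ for $i\ge1$, and define $\nu_i^k$ in the same way. Since $|B^\top\pi^k|\ge a|\nu_N^k|$, we have $\nu_N=0$. If $\nu_i=\dots=\nu_N=0$ with $i\ge1$, the $i$-th adjoint equation reduces to $G_{i-1}\nu_{i-1}=0$. Hence all the $\nu_i$ vanish.

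It follows that $\dot\pi_0=-\hat A^\top\pi_0$ and $\hat B^\top\pi_0=0$. Controllability gives $\pi_0=0$, which contradicts $|\pi(0)|=1$. ∎

## References

[1] T. Westenbroek, M. Simchowitz, M. I. Jordan and S. S. Sastry, "On the stability of nonlinear receding horizon control: a geometric perspective," arXiv:2103.15010, 2021.

[2] A. Jadbabaie and J. Hauser, "On the stability of receding horizon control with a general terminal cost," *IEEE Trans. Automat. Control*, 2005.

[3] D. Limon, T. Alamo, F. Salas and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Automat. Control*, 2006.

[4] M. Alamir, "Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints," arXiv:1703.02761, 2017.

[5] T. Westenbroek, A. Siththaranjan, M. Sarwari, C. J. Tomlin and S. S. Sastry, "On the computational consequences of cost function design in nonlinear optimal control," arXiv:2204.01986, 2022.

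[6] C. Esteve-Yagüe, B. Geshkovski, D. Pighin and E. Zuazua, "Turnpike in Lipschitz-nonlinear optimal control," arXiv:2011.11091, 2020.

[7] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automat. Control*, 1999.

[8] A. A. Wang, K. Margellos and M. Cannon, "Stability certification for approximate nonlinear model predictive control," arXiv:2611.18401, 2026.

[9] V. Roulet, S. Srinivasa, M. Fazel and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322, 2022.

[10] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[11] D. Cass and K. Shell, "The structure and stability of competitive dynamical systems," *J. Econom. Theory*, 1976.

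[12] R. T. Rockafellar, "Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate," *J. Econom. Theory*, 1976.

[13] M. Krstić, I. Kanellakopoulos and P. V. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[14] P. V. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, Academic Press, 1986.

[15] G. Stampacchia, "Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus," *Ann. Inst. Fourier*, 1965.

[16] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Automat. Control*, 2017.
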